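# Spectral Formulas for the Redundancy Needed to Stabilize a Linear System under Moving Failures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much hardware is needed to stabilize a known discrete-time linear plant when an attacker disables up to $k$ components and may change them at every step without warning. The designer is free to choose the directions of the actuators and sensors. For every unstable plant and every $k\ge1$, we determine two quantities up to absolute constants, as explicit functions of the unstable eigenvalues and their multiplicities. The first is the least number of actuators for an arbitrary controller with reliable access to the state. The second is the least number of actuators, sensors and links for one static gain with a common quadratic Lyapunov function. Large eigenvalues enter the first formula through the root of their sum of squares, and the second through their sum. If the first quantity is $N$, then the second is $O(N^{3/2}/\sqrt k)$, and this order is attained. We also show that a fully decentralized linear gain of period two needs only $O(N\log(2+N/k))$ components. The designs are randomized constructions.

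## I. Introduction

A control system that must survive the loss of actuators, sensors or communication links needs spare components. Pequito, Khorrami, Krishnamurthy and Pappas [1] design such a system in two stages. They first seek the smallest architecture that has no structurally fixed modes after $k$ failures; under a matching assumption, their design consists of $k+1$ minimal architectures. They then search for a single gain, with one Lyapunov certificate shared by all failure scenarios.

These stages impose different requirements. The absence of fixed modes allows a new controller for each scenario. A shared gain and Lyapunov function must work without knowing the scenario, and they keep working when it changes at every step. We therefore ask how many components the *second* stage needs, and how many could be saved by a better controller. Unlike [1], we take the plant to be numerically known and do not require dedicated actuators and sensors.

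Work on minimal resilient architectures has mainly preserved rank or graph conditions. This includes feedback selection [2] and actuator selection [3]–[5]. Such conditions do not see the size of the unstable eigenvalues. With freely chosen directions they ask for $\gamma+k$ actuators, where $\gamma$ is a geometric multiplicity (see [4]). Stabilization by parallel controllers was studied in [6]. Bouvier and Ornik [7] show that driftless systems need $2n+1$ actuators to withstand one rogue actuator, and Baillieul [8] discusses the benefits of many inputs under intermittency.

The closest quantitative results concern unreliable actuation channels. Ranade and Sahai [9] characterize worst-case stabilizability of scalar plants. For random fading and mean-square stability, Elia [10] relates channel quality to topological entropy. Chen, Wang and Qiu [11] obtain a majorization condition for continuous-time plants with linear coding across parallel channels. It is also known that nonlinear feedback can outperform linear feedback under time-varying uncertainty [12]. We know of no earlier order-sharp count for general vector plants under worst-case failures.

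We make four contributions: (*i*) a formula, up to absolute constants, for the number of actuators needed by an arbitrary full-state controller; (*ii*) such a formula for a static gain with a common quadratic Lyapunov function; (*iii*) the order of the largest gap between the two; and (*iv*) a decentralized linear design of period two that comes within a logarithmic factor of (*i*).

Section II states the problems, and Section III collects the standard tools. Section IV gives the results, Section V gives examples, and Section VI concludes. All proofs are in the Appendix.

## II. Problem Formulation

Let $A\in\mathbb R^{n\times n}$ have spectral radius at least one, and let $k\ge1$. Given actuator directions $b_1,\dots,b_p\in\mathbb R^n$, consider

$$x[t+1]=Ax[t]+\sum_{j\notin\Gamma[t]}u_j[t]\,b_j,\qquad |\Gamma[t]|\le k, \tag{1}$$

where $\Gamma[t]$ is the set of actuators disabled at time $t$.

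*Definition 1:* The matrix $B=[b_1\cdots b_p]$ is *$k$-resilient* if some deterministic law, which computes $u[t]$ from $x[0],\dots,x[t]$ and $\Gamma[0],\dots,\Gamma[t-1]$, gives $x[t]\to0$ for every initial state and every sequence of failures. ◇

$\mathcal P_1$: Determine $N_k(A)$, the least number of columns of a $k$-resilient matrix. ◦

The controller in $\mathcal P_1$ may be nonlinear and have unlimited memory. Its sensors and links never fail. Hence $N_k(A)$ is a lower bound for every more restricted design.

At the other extreme is a fully decentralized static gain. A *channel* consists of one scalar sensor, one link and one scalar actuator, none of them shared. It subtracts a matrix $X_j$ of rank at most one from $A$. Any $k$ component failures disable a set $\Gamma$ of at most $k$ channels, and the closed-loop matrix becomes

$$M_\Gamma=A-\sum_{j\notin\Gamma}X_j. \tag{2}$$

$\mathcal P_2$: Determine $Q_k(A)$, the least number of channels for which some $P\succ0$ satisfies $M_\Gamma^\top PM_\Gamma\prec P$ for all $|\Gamma|\le k$. ◦

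*Remark 1:* Separate channels lose nothing in $\mathcal P_2$. For any information pattern, $-BKC$ is a sum of matrices of rank at most one indexed by the actuators, and an actuator failure removes one term. The same holds for the sensors and for the links. Each of the three counts is therefore at least $Q_k(A)$. The cost used in [1] is their sum, so its minimum under a common quadratic Lyapunov function is exactly $3Q_k(A)$. We impose the Lyapunov inequality on $A+BKC$ itself, whereas [1] writes it for a bordered matrix. ◇

Finally, we let each channel operate at all times, at even times only, or at odd times only. This is a diagonal gain of period two.

$\mathcal P_3$: Determine $T_k(A)$, the least number of such channels that gives exponential stability, uniformly over all sequences of at most $k$ failures. ◦

Clearly, $N_k(A)\le T_k(A)\le Q_k(A)$.

## III. Preliminaries and terminology

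We write $f\lesssim g$ if $f\le cg$ for an absolute constant $c$, and $f\asymp g$ if also $g\lesssim f$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms. Logarithms are natural.

Let $\lambda_1,\dots,\lambda_\nu$ be the eigenvalues of $A$ of modulus at least one, counted with algebraic multiplicity. Order them so that $a_i=|\lambda_i|$ is nonincreasing and conjugate pairs are adjacent. Put $a_i=0$ for $i>\nu$. Let $\gamma$ be the largest geometric multiplicity among these eigenvalues, and let

$$h=\sum_{i\le\nu}\log a_i,\qquad \ell=\lceil1+\log a_1\rceil .$$

Thus $h$ is the topological entropy of the plant.

We use *Weyl's inequalities* [13]. If $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $A$, then, for $d\le\nu$ and $s>0$,

$$\prod_{i\le d}a_i\le\prod_{i\le d}\sigma_i,\qquad \sum_{i\le d}a_i^s\le\sum_{i\le d}\sigma_i^s .$$

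The sum of the $d$ largest singular values is a norm. Also, the unit sphere of a $d$-dimensional normed space has a $\frac12$-net of at most $5^d$ points, by comparison of volumes.

For a compact set $\mathcal Y$, let $\operatorname{rad}(\mathcal Y)=\max_{y\in\mathcal Y}|y|$ and $w(\mathcal Y)=\mathbb E\max_{y\in\mathcal Y}g^\top y$, where $g$ is standard Gaussian. For $N\ge k$, let $\mathcal V$ be the set of unit vectors in $\mathbb R^N$ with at most $k$ nonzero entries. Its width $\omega=w(\mathcal V)$ satisfies [14]

$$\omega^2\lesssim k\,(1+\log(N/k)). \tag{3}$$

For a standard Gaussian $r\times N$ matrix $G$ and compact $\mathcal Y\subset\mathbb R^r$, the *Chevet–Gordon inequality* [14], [15] gives

$$\mathbb E\max_{y\in\mathcal Y,\,v\in\mathcal V}y^\top Gv\le w(\mathcal Y)+\operatorname{rad}(\mathcal Y)\,\omega. \tag{4}$$

In particular, every $r\times r$ matrix $D$ satisfies

$$\mathbb E\max_{v\in\mathcal V}|DGv|\le\|D\|_F+\|D\|\,\omega. \tag{5}$$

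## IV. Minimum redundancy under moving failures

We first solve $\mathcal P_1$ up to absolute constants. Section IV-A does the same for $\mathcal P_2$, and Section IV-B solves $\mathcal P_3$ up to a logarithmic factor.

*Theorem 1:* For every real $A$ of spectral radius at least one and every $k\ge1$,

$$N_k(A)\asymp\gamma+\frac{h}{\log(2+h/k)}+\Big(k\sum_{i\le\nu}(a_i^2-1)\Big)^{1/2}+k\Big(\sum_{i\le\ell}a_i^2\Big)^{1/2}. \tag{6}$$

The upper bound is attained, with exponential stability, by a memoryless nonlinear state feedback that can be evaluated by linear programming. ◇

The last term grows fastest with $k$, and it involves only the largest $\ell$ eigenvalues, however large the plant is.

The lower bound starts by replacing an arbitrary controller with a contractive polytope, as is customary in robust control [16].

*Lemma 1:* If $B$ is $k$-resilient, there are $\theta\in(0,1)$ and an origin-symmetric polytope $\mathcal S$, containing the unit $\ell_1$ ball, with the following property. For each $x\in\mathcal S$ there is $u\in\mathbb R^p$ such that

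$$Ax+\sum_{j\notin\Gamma}u_jb_j\in\theta\mathcal S\qquad\text{for all }|\Gamma|\le k. \tag{7}$$

◇

A constant attack and a random attack account for the first three terms of (6). The second-moment argument for the random attack is in the spirit of [10], [11].

*Lemma 2:* If $B$ is $k$-resilient and has $p$ columns, then

$$p\ge\gamma+k,\qquad 2h\le p\log(1+8p/k),\qquad \sum_{i\le\nu}(a_i^2-1)\le 8p^2/k .$$

◇

The fourth term comes from an attacker who disables actuators with nearly the same direction. Its proof ends with a form of the eigenvalue estimate for $2$-summing operators [17].

*Lemma 3:* If $B$ is $k$-resilient and has $p$ columns, then $p\gtrsim k\big(\sum_{i\le\ell}a_i^2\big)^{1/2}$. ◇

For the upper bound, we concentrate the growth of many mildly unstable modes into a few directions. This refines the cyclic decomposition used in [11].

*Lemma 4:* Let $\tau\ge2$, and let $\beta$ be the number of indices with $a_i>\tau$. Then $A$ is similar over $\mathbb R$ to a matrix whose singular values form three lists:

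$(a)$ values $s_1,\dots,s_\beta$ with $s_i\le2a_i$;

$(b)$ at most $\gamma+h/\log\tau$ values, each at most $3\tau^3$;

$(c)$ values smaller than one. ◇

We then cancel the expanding directions, spreading the effort evenly over the actuators. The tool is Kashin's representation [18], whose robustness to corrupted coefficients was developed by Lyubarskii and Vershynin [19]. We need a weighted version.

*Lemma 5:* Let $D$ be a nonnegative diagonal $r\times r$ matrix, and let $\mu=\max\{1,\|D\|\}$. There are

$$N\lesssim r+\min\Big\{k\|D\|_F,\ \sqrt k\,\|D\|_F+k\mu\sqrt{1+\log\mu}\Big\}$$

vectors $f_j\in\mathbb R^r$ with the following property. Each $\xi\in\mathbb R^r$ admits coefficients $u_j$, given by a linear program, such that

$$\sum_ju_jf_j=D\xi,\qquad \Big|\sum_{j\in\Gamma}u_jf_j\Big|\le\tfrac12|\xi|\quad\text{for all }|\Gamma|\le k .$$

◇

### A. One static gain with a common quadratic Lyapunov function

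The linear counterpart of Lemma 5 uses tight frames, which are a standard protection against erasures [20].

*Lemma 6:* Let $D$ and $\mu$ be as in Lemma 5. Then $D$ is a sum of

$$N\lesssim r+\min\big\{k\operatorname{tr}D,\ \operatorname{tr}D+k\mu(1+\log\mu)\big\}$$

matrices $X_j$ of rank at most one such that $\|\sum_{j\in\Gamma}X_j\|\le\frac12$ for all $|\Gamma|\le k$. ◇

*Theorem 2:* For every real $A$ of spectral radius at least one and every $k\ge1$,

$$Q_k(A)\asymp\gamma+\sum_{i\le\nu}(a_i-1)+k\sum_{i\le\ell}a_i. \tag{8}$$

◇

Comparing (6) with (8) gives the worst-case cost of this design method.

*Corollary 1:* We have $Q_k(A)\lesssim N_k(A)^{3/2}/\sqrt k$. Both sides have the same order when $A=aI_n$ and $n=ka^2$, for every integer $a\ge2$. ◇

On these plants, a nonquadratic Lyapunov function does not close the gap.

*Proposition 1:* Suppose that, with $N$ constant channels, $x[t]\to0$ for every initial state and every sequence of at most $k$ failures. Then $N\ge(|\operatorname{tr}A|-n)/2$. ◇

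### B. Decentralized gains of period two

The trace bound arises because the error left by a failed channel is measured again by that same channel. We avoid this by alternating between two banks of channels. An error concentrated on $k$ channels of one bank is then spread thinly over the other bank.

*Lemma 7:* There is an absolute constant $c_1$ with the following property. Let $D\in\mathbb R^{r\times r}$, and suppose that

$$N\ge\max\big\{r,\ k,\ c_1(\|D\|_F\,\omega+\|D\|\,\omega^2)\big\}.$$

Then there are $V_0,V_1\in\mathbb R^{r\times N}$ with $V_0V_0^\top=V_1V_1^\top=I$ such that every $k\times k$ submatrix of $V_0^\top DV_1$ and of $V_1^\top DV_0$ has norm at most $\frac12$. ◇

*Theorem 3:* For every real $A$ of spectral radius at least one and every $k\ge1$,

$$N_k(A)\le T_k(A)\lesssim N_k(A)\log\big(2+N_k(A)/k\big).$$

◇

Thus nonlinearity, memory, centralization and reliable sensing together save at most a logarithmic factor over scalar linear loops that share a clock.

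## V. Illustrative example

Consider $n$ identical unstable agents, so that $A=aI_n$ with $a\ge2$. Put $L=\min\{n,\lceil1+\log a\rceil\}$. The number of actuators needed under $k$ moving failures has the following order.

| Design | Order of the minimum |
|---|---|
| Dedicated actuators, arbitrary controller | $akn$ |
| Free directions, static gain, common quadratic Lyapunov function | $a(n+kL)$ |
| Free directions, arbitrary controller | $n+a\sqrt{k(n+kL)}$ |

The first row follows by applying Theorem 1 to each coordinate, and the second is (8). The third is (6). Indeed, its entropy term is $O(n)$ if $a\le n/k$, and is $O(n\sqrt a)=O(a\sqrt{kn})$ otherwise.

For comparison, $(k+1)n$ dedicated actuators rule out resilient fixed modes for every $a$. With free directions and $k=1$, a constant gain with $O(n)$ channels handles only bounded $a$, by Proposition 1. A nonlinear controller with $O(n)$ actuators handles $a$ as large as $\sqrt n$.

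The entropy term can also dominate. Let $A$ have $n\ge2$ distinct eigenvalues in $[2,3]$, and let $k=1$. Two actuators preserve controllability after one failure, whereas

$$N_1(A)\asymp n/\log n,\qquad Q_1(A)\asymp n .$$

By contrast, the 5-bus realization in [1] has one unstable eigenvalue, of modulus $1.0072$. Both formulas have order $k$ there, so that example does not reveal these effects.

## VI. Conclusions and further research

For freely chosen actuator and sensor directions, the unstable spectrum determines the redundancy needed against moving failures, up to absolute constants. We proved this for arbitrary full-state controllers and for static gains with a common quadratic Lyapunov function. The two counts can differ polynomially, and a gain of period two recovers the smaller one up to a logarithm.

We do not know whether that logarithm is necessary. Explicit constructions, and formulas for dedicated devices on a general state digraph, are also left open.

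## APPENDIX

**Proof of Lemma 1:** Start (1) at a standard basis vector. Form the tree of failure histories, stopping each branch when $\|x[t]\|_1\le\frac12$ first holds. The tree is finitely branching and has no infinite branch, so it is finite by König's lemma. Let $t_0$ be the largest depth of these $n$ trees, and put $\theta=2^{-1/t_0}$.

Let $\mathcal S$ be the convex hull of the points $\pm\theta^{-t}x[t]$ over all internal nodes. It contains the unit $\ell_1$ ball, because the roots are internal. Hence it also contains $\theta^{-t}x[t]$ for every leaf. At an internal node, the input $\pm\theta^{-t}u[t]$ therefore satisfies (7) for $\pm\theta^{-t}x[t]$. Convex combinations of these inputs serve for all of $\mathcal S$. ■

**Proof of Lemma 2:** Suppose that $p<\gamma+k$, and disable the same $\min\{k,p\}$ actuators forever. Fewer than $\gamma$ remain. Some left eigenvector with eigenvalue of modulus at least one annihilates their directions. The corresponding mode cannot be driven to zero. Hence $p\ge\gamma+k$.

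*A random attack.* With probability $\frac12$ let $\Gamma$ be empty. Otherwise let it be a uniform subset of size $\lceil k/2\rceil$. Put $q=\lceil k/2\rceil/p$, so that $1/p\le q\le\frac12$. The indicator vector of the surviving actuators has mean $(1-q/2)\mathbf 1$ and covariance

$$\Xi=\frac{q(1-q)p}{2(p-1)}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{p}\Big)+\frac{q^2}{4}\mathbf 1\mathbf 1^\top\succeq\frac q4I\succeq\kappa I,\qquad \kappa=\frac{k}{8p}.$$

Choose a feedback $u(x)$ satisfying (7), with $u_j=0$ whenever $b_j=0$. It is bounded, since $u_jb_j\in2\mathcal S$. Run it from the origin against independent copies of $\Gamma$. At each step, add an independent disturbance that is uniform on the signed standard basis vectors multiplied by $1-\theta$. The state stays in $\mathcal S$, and the disturbance has mean zero and covariance $\varepsilon I$ for some $\varepsilon>0$.

Take a limit point of the time averages of the second-moment matrices of $(x[t],u[t])$. Let $(x,u)$ be a random vector with these second moments. Put $v=(1-q/2)Bu$ and $z=Ax+v$. Averaging the one-step identity for second moments gives

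$$\mathbb Exx^\top=\mathbb Ezz^\top+B(\Xi\circ\mathbb Euu^\top)B^\top+\varepsilon I,$$

where $\circ$ is the entrywise product. Let $\Lambda=\operatorname{diag}(\mathbb Eu_j^2)$ and $R=\kappa B\Lambda B^\top+\varepsilon I$. By the Schur product theorem,

$$\mathbb Exx^\top\succeq\mathbb Ezz^\top+R. \tag{9}$$

We can write $u=\Lambda^{1/2}\eta$ with $\mathbb E|\eta|^2\le p$. Since $\Lambda^{1/2}B^\top R^{-1}B\Lambda^{1/2}\preceq I/\kappa$, we have

$$\mathbb E\,v^\top R^{-1}v\le p/\kappa=8p^2/k. \tag{10}$$

*The spectral bounds.* Change coordinates so that $\mathbb Exx^\top=I$, transforming $R$ by congruence. Relations (9) and (10) are preserved. The matrix $F=\mathbb Evx^\top$ has rank at most $p$. Linear regression on $x$ gives

$$FF^\top\preceq\mathbb Evv^\top,\qquad (A+F)(A+F)^\top\preceq\mathbb Ezz^\top .$$

By (9), the first factor in

$$A=\begin{bmatrix}A+F&R^{1/2}\end{bmatrix}\begin{bmatrix}I\\-R^{-1/2}F\end{bmatrix}$$

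has norm at most one. Therefore $A^\top A\preceq I+H$, where $H=F^\top R^{-1}F$. This matrix has rank at most $p$, and its trace is at most $8p^2/k$ by (10). Weyl's inequalities and the arithmetic–geometric mean inequality give

$$\sum_{i\le\nu}a_i^2\le\nu+\operatorname{tr}H,\qquad e^{2h}\le\det(I+H)\le(1+8p/k)^p .$$

■

**Proof of Lemma 3:** If $a_1$ is below an absolute constant, the claim follows from $p\ge k$. We may therefore assume that $a_1$ is large.

*A quotient of logarithmic dimension.* Put $d_0=\lceil(\log a_1)/10\rceil$. If $\nu\le d_0$, let $d=\nu$. Otherwise choose $d\in\{d_0,d_0+1\}$ so that the list $\lambda_1,\dots,\lambda_d$ is closed under conjugation. Then $25^d\le625a_1^{1/3}$ and $d\gtrsim\min\{\nu,\ell\}$. Consequently,

$$9\cdot25^d\le a_1/2,\qquad \sum_{i\le d}a_i^s\gtrsim\sum_{i\le\ell}a_i^s\quad(s=1,2). \tag{11}$$

The real Schur form gives a $d\times n$ matrix $\Pi$ with orthonormal rows such that $\Pi A=A'\Pi$, where $A'$ has eigenvalues $\lambda_1,\dots,\lambda_d$. Property (7) passes to $A'$, $\mathcal S'=\Pi\mathcal S$ and $b_j'=\Pi b_j$. Use the norm with unit ball $\mathcal S'$. Discard the zero vectors $b_j'$, and rescale the others to have norm one.

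*Nearly parallel actuators.* A $\frac12$-net partitions the $b_j'$ into at most $5^d$ classes. For each class, a norming functional of its net point is at least $\frac12$ on all members.

Fix $x\in\mathcal S'$ and its input $u$. Subtracting two instances of (7) gives $\sum_{j\in\Gamma}u_jb_j'\in2\mathcal S'$ for $|\Gamma|\le k$. If $\Gamma$ lies in one class, apply the functional separately to its positive and negative coefficients. This gives $\sum_{j\in\Gamma}|u_j|\le8$.

Thus the $k$ largest values of $|u_j|$ in a class sum to at most $8$, and each remaining value is at most $8/k$. Using (7) with $\Gamma=\emptyset$, we obtain

$$A'\mathcal S'\subset(1+8\cdot5^d)\mathcal S'+\frac8k\sum_j[-b_j',b_j'].$$

Choose $d$ vectors in $\mathcal S'$ with largest absolute determinant. By Cramer's rule, the sum of the corresponding symmetric segments contains $\mathcal S'$. Hence there are vectors $f_l\in\mathcal S'$ spanning $\mathbb R^d$, and weights $c_l>0$, such that

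$$A'\mathcal S'\subset\sum_lc_l[-f_l,f_l],\qquad c:=\sum_lc_l\le9\cdot25^d+8p/k .$$

*The eigenvalue estimate.* Choose coordinates with $\sum_lc_lf_lf_l^\top=I$. For $|y|=1$ and $x\in\mathcal S'$, Cauchy–Schwarz gives

$$|y^\top A'x|\le\sum_lc_l|y^\top f_l|\le\sqrt c .$$

In particular, $|A'f_l|^2\le c$. It follows that

$$\sum_{i\le d}a_i^2\le\|A'\|_F^2=\sum_lc_l|A'f_l|^2\le c^2 .$$

Together with (11), this proves the claim. ■

**Proof of Lemma 4:** Split $A$ into a direct sum whose blocks have eigenvalue moduli in $(\tau,\infty)$, $[1,\tau]$ and $[0,1)$. The last block is similar to a strict contraction.

For the other two blocks, note that the block diagonal part of a block triangular matrix lies in the closure of its similarity class. This closure is invariant under similarity, and singular values are continuous. It therefore suffices to obtain the bounds, with strict inequalities, for a matrix in the closure.

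For the first block, the real Schur form leads to a direct sum of scalars and scaled rotations. Its singular values are $a_1,\dots,a_\beta$, which gives $(a)$.

The second block is similar to a direct sum of at most $\gamma$ companion matrices. For a monic polynomial $\phi$, let $m(\phi)$ be the product of the moduli of its roots. Every irreducible real factor here has $1\le m(\phi)\le\tau^2$. For each companion matrix, collect such factors until their product first has $m\ge\tau$, and then start a new group. Every group has $m<\tau^3$, and all but possibly the last have $m\ge\tau$. There are thus at most $\gamma+h/\log\tau$ groups in total.

The companion matrix of a product is similar to a block triangular matrix with the companion matrices of the factors on its diagonal. It remains to treat the companion matrix $E$ of one group $\phi$, of degree $d$.

For $s>1$, the matrix $F=(sE)^{-1}$ has spectral radius below one and a cyclic vector $b$. Its Gramian $W=FWF^\top+bb^\top$ is positive definite. In coordinates with $W=I$, we have $FF^\top=I-bb^\top$. Hence $d-1$ singular values of $E$ equal $1/s<1$. The determinant shows that the remaining one is $s^{d-1}m(\phi)$, which is below $2\tau^3$ for $s$ close to one. ■

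**Proof of Lemma 5:** Let $Z=[z_1\cdots z_N]$ have independent uniform $\pm1$ entries, with $N\ge1600r$. Symmetrization and the contraction principle [21] give

$$\mathbb E\sup_{|y|\le1}\sum_j\big(\mathbb E|z_j^\top y|-|z_j^\top y|\big)\le2\,\mathbb E\Big|\sum_jz_j\Big|\le2\sqrt{Nr}.$$

Khintchine's inequality gives $\mathbb E|z_j^\top y|\ge|y|/\sqrt2$. By Markov's inequality, with probability at least $\frac34$,

$$\sum_j|z_j^\top y|\ge\big(N/\sqrt2-8\sqrt{Nr}\big)|y|\ge N|y|/2\qquad\text{for all }y .$$

The left side is the support function of $Z[-1,1]^N$. On this event, minimizing $\|u\|_\infty$ subject to $Zu=\xi$ therefore gives $\|u\|_\infty\le2|\xi|/N$. Put $f_j=Dz_j$, so that $\sum_ju_jf_j=D\xi$.

Since $|f_j|=\|D\|_F$, a sum of at most $k$ terms has norm at most $2k\|D\|_F|\xi|/N$. This proves the first bound in the minimum.

For the second, take $N\ge k$. Such a sum also has norm at most

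$$\frac{2\sqrt k\,|\xi|}{N}\max_{v\in\mathcal V}|DZv| .$$

Realize $Z$ as the entrywise sign of $G$, so that $\mathbb E[G\mid Z]=\sqrt{2/\pi}\,Z$. By Jensen's inequality, (5) and Markov's inequality, the maximum is $O(\|D\|_F+\mu\omega)$ with probability at least $\frac34$. Choose $Z$ in both events. By (3), it suffices that

$$N\ge c\Big(r+\sqrt k\,\|D\|_F+k\mu\sqrt{1+\log(N/k)}\Big)$$

for an absolute constant $c$. This holds once $N$ is a sufficiently large absolute multiple of $r+\sqrt k\,\|D\|_F+k\mu\sqrt{1+\log\mu}$. ■

**Proof of Theorem 1:** Let $p=N_k(A)$. Lemmas 2 and 3 bound the first, third and fourth terms of (6) by $O(p)$. The second term is $O(p)$ if $p\ge h$. If $p<h$, then Lemma 2 gives

$$2h\le p\log(1+8h/k)\le4p\log(2+h/k).$$

This proves the lower bound.

For the upper bound, apply Lemma 4 with $\tau=2(1+h/k)^{1/12}$. Put $r_0=\gamma+h/\log\tau$. Then $\beta\le r_0$, and $r_0$ has the order of the first two terms of (6).

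In the new coordinates, take a singular value decomposition $A=U\operatorname{diag}(s_i)W^\top$, and put $\xi=W^\top x$. Form three groups of indices: the first $\min\{\beta,\ell\}$ of list $(a)$, the rest of list $(a)$, and list $(b)$. For each nonempty group $J$, apply Lemma 5 to $D=\operatorname{diag}(s_i)_{i\in J}$. Use the actuator directions $-U_Jf_j$, where $U_J$ consists of the columns indexed by $J$, and use the coefficients associated with $\xi_J$.

After any $k$ failures, the $J$-block of $U^\top x[t+1]$ has norm at most $|\xi_J|/2$. The coordinates in list $(c)$ are multiplied by numbers below one. Hence $|x|$ contracts by a fixed factor at every step.

It remains to count the actuators.

- The first group needs $O\big(\beta+k(\sum_{i\le\ell}a_i^2)^{1/2}\big)$, by the first bound of Lemma 5.
- The second group has $\mu\le2a_{\ell+1}$ and $1+\log\mu\le2\ell$. It needs $O\big(\beta+(k\sum_{i\le\beta}a_i^2)^{1/2}+ka_{\ell+1}\sqrt\ell\big)$. Here $a_i^2\le\frac43(a_i^2-1)$ for $i\le\beta$, and $\ell a_{\ell+1}^2\le\sum_{i\le\ell}a_i^2$.
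- The third group needs $O(r_0+\tau^3\sqrt{kr_0}+k\tau^4)=O(r_0+k\tau^6)$. Moreover, $k\tau^6=64k\sqrt{1+h/k}\lesssim k+h/\log(2+h/k)$.

The fourth term of (6) is at least $k$, so all three counts are within the claimed bound. ■

**Proof of Lemma 6:** For the first bound, split each nonzero diagonal entry $s$ into $\lceil2ks\rceil$ equal parts.

For the second, let $N\ge\max\{r,k\}$, and put $W=GG^\top$ and $V=W^{-1/2}G$. Then $VV^\top=I$. We use the standard comparison of $V$ with $G$ [22]. By rotation invariance, $V$ is independent of $W$, and $\mathbb EW^{1/2}=\alpha I$ for some $\alpha>0$. We have

$$\mathbb E\operatorname{tr}W=rN,\qquad \mathbb E\operatorname{tr}W^2=rN(N+r+1)\le3rN^2 .$$

Hölder's inequality gives $rN\le(r\alpha)^{2/3}(3rN^2)^{1/3}$. Thus

$$\mathbb E[G\mid V]=\alpha V,\qquad\alpha^2\ge N/3. \tag{12}$$

Let $v_j$ be the columns of $V$, and put $X_j=D^{1/2}v_jv_j^\top D^{1/2}$. These matrices sum to $D$. By Jensen's inequality, (5) and (12), some realization of $V$ satisfies

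$$\max_{|\Gamma|\le k}\Big\|\sum_{j\in\Gamma}X_j\Big\|=\max_{v\in\mathcal V}|D^{1/2}Vv|^2\le\frac6N\big(\operatorname{tr}D+\mu\omega^2\big).$$

By (3), this is at most $\frac12$ once $N$ is a sufficiently large absolute multiple of $r+\operatorname{tr}D+k\mu(1+\log\mu)$. ■

**Proof of Theorem 2:** For the upper bound, repeat the construction of Theorem 1 with $\tau=2$, using Lemma 6 and the channels $U_JX_jW_J^\top$. Every $M_\Gamma$ is then a strict Euclidean contraction in the coordinates of Lemma 4. Up to absolute constants, the three groups need at most

$$\beta+k\sum_{i\le\ell}a_i,\qquad \sum_{i\le\beta}a_i+k\ell a_{\ell+1},\qquad \gamma+h+k$$

channels. We have $\beta\le\sum_{i\le\beta}a_i\le2\sum_{i\le\nu}(a_i-1)$, $h\le\sum_{i\le\nu}(a_i-1)$ and $\ell a_{\ell+1}\le\sum_{i\le\ell}a_i$. This gives the upper bound in (8).

For the lower bound, take a design with $N$ channels and choose coordinates with $P=I$. Lemma 2 gives $N\ge\gamma+k$. By (2),

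$$A=M_\emptyset+\sum_jX_j,\qquad\|M_\emptyset\|<1,\qquad\Big\|\sum_{j\in\Gamma}X_j\Big\|<2\quad(|\Gamma|\le k).$$

The $\nu$ largest singular values of $A$ therefore sum to at most $\nu+2N$. Hence $\sum_{i\le\nu}(a_i-1)\le2N$.

For the last term, we may again assume that $a_1$ is large, since $N\ge k$. Take $d$, $\Pi$ and $A'=\Pi A\Pi^\top$ as in the proof of Lemma 3. Write $\Pi X_j\Pi^\top=c_jf_jg_j^\top$, with $c_j\ge0$ and unit vectors $f_j,g_j$.

A pair of $\frac12$-nets partitions the indices into at most $25^d$ classes. In the class of the net points $(f,g)$, we have $f^\top(c_jf_jg_j^\top)g\ge c_j/4$. Any set of at most $k$ indices in one class therefore has $\sum c_j\le8$. All indices can be partitioned into at most $25^d+N/k$ such sets. Bounding the sum of the singular values of $A'$ gives

$$\sum_{i\le d}a_i\le d+\sum_jc_j\le9\cdot25^d+8N/k .$$

By (11), $N\gtrsim k\sum_{i\le\ell}a_i$. ■

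**Proof of Corollary 1:** Put $N=N_k(A)$ and $\tau=2(N/k)^{1/4}\ge2$. Lemma 2 gives $\gamma\le N$ and $h\lesssim N\log\tau$. Since $a-1\le a\log a$,

$$\sum_{1\le a_i\le\tau}(a_i-1)\le\tau h\lesssim N\sqrt{N/k}.$$

At most $h/\log\tau\lesssim N$ of the $a_i$ exceed $\tau$, and their squares sum to $O(N^2/k)$ by Lemma 2. Their sum is therefore $O(N\sqrt{N/k})$.

Lemma 3 gives $\ell\lesssim a_1\lesssim N/k$, and hence $k\sum_{i\le\ell}a_i\lesssim\sqrt\ell\,N\lesssim N\sqrt{N/k}$. The inequality now follows from (8).

For $A=aI_n$ with $n=ka^2$, formulas (6) and (8) give $N_k(A)\asymp n$ and $Q_k(A)\asymp an=n^{3/2}/\sqrt k$. ■

**Proof of Proposition 1:** Along every failure sequence, the products of the matrices $M_\Gamma$ tend to zero. By König's lemma, they reach norm at most $\frac12$ within a uniformly bounded number of steps. Cutting a product into such pieces shows that all finite products are uniformly bounded.

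Define a norm by the supremum of $|Yx|$ over all these products $Y$, including the identity. Each $M_\Gamma$ has induced norm at most one, so $|\operatorname{tr}M_\emptyset|\le n$. The matrix $X_j=M_{\{j\}}-M_\emptyset$ has rank at most one and induced norm at most two, so $|\operatorname{tr}X_j|\le2$. Therefore $|\operatorname{tr}A|\le n+2N$. ■

**Proof of Lemma 7:** Obtain $V_0,V_1$ from independent Gaussian matrices $G_0,G_1$, as in the proof of Lemma 6. Put $\mathcal Y=DG_1\mathcal V$. By (5), $\mathbb E\operatorname{rad}(\mathcal Y)\le\|D\|_F+\|D\|\omega$. Conditioning on the Gaussian vector $g$ that defines the width gives

$$\mathbb Ew(\mathcal Y)=\omega\,\mathbb E|D^\top g|\le\omega\|D\|_F .$$

Apply (4) to $G_0$, conditionally on $G_1$. Jensen's inequality and (12) then give

$$\mathbb E\max_{v,v'\in\mathcal V}v^\top V_0^\top DV_1v'\le\frac3N\big(2\|D\|_F\,\omega+\|D\|\,\omega^2\big).$$

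This maximum is the largest norm of a $k\times k$ submatrix. The same estimate holds with $V_0$ and $V_1$ exchanged. For $c_1=24$, the sum of the two maxima has expectation at most $\frac12$, so a suitable realization exists. ■

**Proof of Theorem 3:** The first inequality follows from the definitions. For the second, put $p=N_k(A)$ and $\rho=\log(2+p/k)>1$. Choose coordinates with $A=D\oplus A_2$, where the $r\times r$ block $D$ carries the eigenvalues of modulus greater than two. As in the proof of Lemma 4, we may assume that the singular values of $D$ are at most $2a_i$. Lemmas 2 and 3 give

$$\gamma+k\le p,\qquad r\lesssim h\lesssim p\rho,\qquad\|D\|_F\lesssim p/\sqrt k,\qquad\|D\|\lesssim p/k .$$

If $A_2$ is absent or stable, it needs no channels. Otherwise Theorem 2 stabilizes it with $O(\gamma+h+k)=O(p\rho)$ constant channels, because $a-1\le2\log a$ on $[1,2]$.

If $D$ is present, take $N=\lceil cp\rho\rceil$ with $c\ge1$. By (3),

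$$\|D\|_F\,\omega+\|D\|\,\omega^2\lesssim p\,(1+\log(N/k))\lesssim p\,(\rho+\log c).$$

Thus Lemma 7 applies when $c$ is a sufficiently large absolute constant. For each column $v$ of $V_0$, operate the channel $Dvv^\top$ at even times. Use the columns of $V_1$ in the same way at odd times.

Let $Y[t]$ be the matrix of columns of the active bank that are disabled at time $t$. The channels of each bank sum to $D$, so the state of this block obeys

$$x[t+1]=DY[t]Y[t]^\top x[t].$$

Put $\zeta[t]=Y[t]^\top x[t]$. Then $\zeta[t+1]=Y[t+1]^\top DY[t]\,\zeta[t]$, and Lemma 7 gives $|\zeta[t+1]|\le|\zeta[t]|/2$. Hence

$$|x[t+1]|\le2^{-t}\|D\|\,|x[0]|$$

for every failure sequence. The two blocks together use $O(p\rho)$ channels. ■
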